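\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}^y}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}

\title{Stability of the Non-Linear Filter for Deterministic Dynamics:\\ Singular Priors and Pesin's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the nonlinear filter for an observable deterministic flow with a bounded trapping region, observed in Gaussian noise of fixed strength. The signal is distributed according to an ergodic measure, possibly singular, while the filter is started from a bounded density that is locally bounded below. For three-dimensional $C^\infty$ flows and measures of positive entropy, we prove that the filter is stable if and only if the measure satisfies Pesin's entropy formula. The same holds for $C^\infty$ surface diffeomorphisms. No uniform hyperbolicity or mixing is assumed. For $C^2$ systems of any dimension, the formula implies stability in time average, and almost sure stability if the measure is hyperbolic. For absolutely continuous initial laws, we also prove the stability theorem of Reddy and Apte in almost sure form, without its assumptions of growing observation strength and divergence of orbits.
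\end{abstract}

\keywords{Data assimilation; Nonlinear filtering; Filter stability; SRB measures; Yomdin theory}
\maketitle

\section{Introduction}
In Bayesian data assimilation, knowledge of a system at time $t$ is described by the \emph{filter}, the conditional law of the state given the noisy observations collected so far. Computing it requires the law $\mu$ of the initial state. This law is rarely available, and a guess $\nu$ is used in its place. The filter is called stable when the effect of this substitution disappears as observations accumulate.

For the deterministic, dissipative and chaotic models of the earth sciences, the natural choices of $\mu$ and $\nu$ are mutually singular. A system that has been running for a long time is described by an invariant measure on an attractor of zero volume, whereas the guess usually has a density. As there is no noise in the dynamics, the two filters stay mutually singular for all time. This paper asks for which invariant measures they nevertheless approach each other weakly.

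\subsection{A summary of previous results}
Building on C\'erou \cite{Cer}, Reddy and Apte \cite[Theorem 3.8]{RA} proved stability for deterministic flows with time dependent observations. They require that $\mu$ has a continuous density, that $\nu$ is equivalent to $\mu$, that the strength of the observations tends to infinity, and that distinct orbits stay apart on average.

For time independent observations and compact state space, van Handel \cite{vH} showed that observability implies stability whenever $\mu\ll\nu$; see also \cite{CL,vH2,MY}. His theorem covers deterministic signals. Its extension to arbitrary pairs of priors, however, uses a regularity property of the transition probabilities that comes from noise in the signal.

Other results rely on uniform expansion or hyperbolicity in place of observability. Br\"ocker and Del Magno \cite{BD} treated expanding maps. Olja\v{c}a, Kuna and Br\"ocker \cite{OKB} treated uniformly hyperbolic attractors, with $\mu$ the Sinai--Ruelle--Bowen (SRB) measure and $\nu$ a smooth density, and obtained exponential rates. Theirs is the closest result that we know for singular priors. It does not address other dynamics, or whether the SRB property is needed.

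\subsection{Main contributions}
Theorem~\ref{main} concerns an observable system with a trapping region, a fixed noise level, an ergodic $\mu$, and a prior $\nu$ whose density is bounded, and locally bounded below. It has three parts.
\begin{enumerate}
\item For $C^2$ flows of any dimension, Pesin's formula implies stability in time average. If $\mu$ is also hyperbolic, it implies almost sure stability.
\item For $C^\infty$ flows of any dimension, the filter is unstable, even in time average, if the entropy of $\mu$ lies strictly between zero and its smallest positive Lyapunov exponent.
\item Hence, for $C^\infty$ flows in dimension three and measures of positive entropy, Pesin's formula is necessary and sufficient for stability. This applies to the Lorenz 63 model at all positive parameter values.
\end{enumerate}
Most of the work goes into (2). It rests on a large deviation estimate for volume, Proposition~\ref{geom}, which needs no dominated splitting.

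Theorem~\ref{gain} returns to the setting of \cite{RA}. When $\mu\ll\nu$, it gives almost sure stability from trapping and observability alone. When the flow is Lipschitz, the observation strength grows as in \cite{RA} and $\nu$ is as above, it gives stability in time average for every $\mu$.

\subsection{Organization of the paper}
Section~\ref{S2} contains the model, the assumptions and the facts that we use from smooth ergodic theory. The theorems are stated and proved in Section~\ref{S3}, and carried over to discrete time in Section~\ref{S4}. Section~\ref{S5} gives applications, and examples that mark the limits of the results. We conclude in Section~\ref{S6}.

\section{Continuous time nonlinear filter}\label{S2}
\subsection{Setup}
Let $\{\phi_t\}_{t\in\R}$ be a continuous flow on a connected, complete, $p$-dimensional Riemannian manifold $X$ with volume $\sigma$. We call the flow $C^k$ if it is generated by a $C^k$ vector field. We embed $X$ as a closed submanifold of a Euclidean space and use Euclidean distances and norms; on compact sets this only changes constants. The observations are
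\[
Y_t=\int_0^t h(s,\phi_s x_0)\,ds+W_t,
\]
where $h$ is a Borel, $\R^n$-valued function, locally square integrable along orbits, and $W$ is a standard Brownian motion independent of $x_0$. Put $h_s=h(s,\cdot)$ and let $\F_t$ be the filtration of $Y$.

We write $P^x$ for the law of the whole path $Y$ when $x_0=x$, and $P^\mu=\int P^x\mu(dx)$. The true initial law is $\mu$, and $\E$ and $\E^x$ denote expectation under $P^\mu$ and $P^x$. With
\[
Z_t(x)=\exp\Big(\int_0^t h_s(\phi_sx)\cdot dY_s-\frac12\int_0^t|h_s(\phi_sx)|^2ds\Big),
\]
the smoother and the filter are
\[
\pi^0_t(g)=\frac{\mu(gZ_t)}{\mu(Z_t)},\qquad \pi_t(g)=\pi_t^0(g\circ\phi_t).
\]
Replacing $\mu$ by $\nu$ in these formulas defines $\bar\pi^0_t$ and $\bar\pi_t$. Numerators and denominators are martingales under Wiener measure, so we may take versions that are continuous in $t$. The letter $C$ denotes a constant independent of $t$, whose value may change.

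\subsection{Stability of the filter}
Let $\Delta_t=\sup\{|\pi_t(g)-\bar\pi_t(g)|:g\text{ is $1$-Lipschitz}\}$. We say that the filter is
\begin{itemize}
\item \emph{almost surely stable} if $\Delta_t\to0$, $P^\mu$-a.s.;
\item \emph{stable} if $\E\Delta_t\to0$;
\item \emph{stable on average} if $t^{-1}\int_0^t\E\Delta_s\,ds\to0$;
\item \emph{persistently unstable} if $\liminf_{t\to\infty} t^{-1}\int_0^t\E\Delta_s\,ds>0$.
\end{itemize}
Our filters live on a fixed compact set, so the first three notions are listed in decreasing order of strength. The second is equivalent to the one in \cite{RA}, namely $\E|\pi_t(g)-\bar\pi_t(g)|\to0$ for all bounded continuous $g$.

\subsection{Main assumptions}
\begin{asu}[Trapping region]\label{A1}
A bounded open set $U$ satisfies $\overline{\phi_tU}\subset U$ for $t>0$, and $\mu(U)=\nu(U)=1$.
\end{asu}

\begin{asu}[Observability]\label{A2}
There are $\tau,R>0$, a function $\rho_t$ with $\inf_t\rho_t>0$, and a non-decreasing function $\omega$ that is positive on $(0,\infty)$, such that the paths $H_t(x)=(h_{t+s}(\phi_sx))_{0\le s\le\tau}\in L^2([0,\tau];\R^n)$ satisfy
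\[
\rho_t\,\omega(|x-y|)\le\|H_t(x)-H_t(y)\|^2\le R\rho_t|x-y|^2,\qquad t\ge0,\ x,y\in U.
\]
\end{asu}

These two assumptions are in force throughout. The next two are invoked where needed.

\begin{asu}[Fixed noise level]\label{A3}
The functions $h_t$ are bounded and Lipschitz on $U$, uniformly in $t$.
\end{asu}

\begin{asu}[Regular prior]\label{A4}
The measure $\nu$ has a density with respect to $\sigma$ that is bounded on $U$ and bounded away from zero on each compact subset of $U$.
\end{asu}

\subsection{Discussion about the assumptions}
The observability assumption of \cite{RA} is the case of Assumption~\ref{A2} in which $\omega(r)=r^2$ and $\rho_t$ increases to infinity, at most polynomially. Here $\rho_t$ may be constant. By compactness, Assumptions~\ref{A2} and~\ref{A3} hold for a $C^1$ flow and any time independent Lipschitz $h$ whose noise free output on $[0,\tau]$ determines the initial point in $\overline U$. Both assumptions are preserved when $h$ is multiplied by a positive constant, so the noise level is arbitrary.

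\subsection{Facts from smooth ergodic theory}
Let the flow be $C^2$ and let $\mu$ be invariant and ergodic. Its support is then a compact subset of $U$. We write $\ent$ for the entropy of $(\phi_1,\mu)$, $\chi$ for the sum of the positive Lyapunov exponents counted with multiplicity, and $\lambda$ for the smallest positive exponent, if there is one. Ruelle's inequality is $\ent\le\chi$, and \emph{Pesin's formula} is the equality $\ent=\chi$. The measure is \emph{hyperbolic} if the Oseledets space of exponent zero is spanned by the vector field. Put
\[
d_t(x,y)=\max_{0\le s\le t}|\phi_sx-\phi_sy|,\qquad B_t(x,r)=\{y\in U:d_t(x,y)<r\}.
\]
We use the following standard results, for which \cite{BP} is a general reference. They involve only a neighbourhood of the support of $\mu$.
\begin{enumerate}
\item[(F1)] (Brin--Katok \cite{BK}.) For $\mu$-a.e.\ $x$, the lower and upper limits of $-t^{-1}\log\mu(B_t(x,r))$ as $t\to\infty$ both increase to $\ent$ as $r\downarrow0$. The same holds for the reversed flow on the support of $\mu$.
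\item[(F2)] (Oseledets.) Let $v_i$ be the component of $v\in T_xX$ in the Oseledets space of exponent $\lambda_i$. For $\mu$-a.e.\ $x$, uniformly in $v\neq0$,
\[
\log|D\phi_t v|=\max_i(\log|v_i|+\lambda_it)+o(t)\quad\text{as }t\to\infty.
\]
\item[(F3)] (Lyapunov charts \cite{LY}.) For small $\delta>0$ and $\mu$-a.e.\ $x$, there are uniformly Lipschitz charts centred at $\phi_jx$, $j\ge0$, defined on balls of radius $c(x)e^{-\delta j}$ in $\R^{p'}\times\R^{p-p'}$ with the maximum of the two Euclidean norms, in which $\phi_1$ has the form $(A_j\oplus A'_j)+R_j$. Here $R_j(0)=0$, $\|DR_j\|\le\delta$, $\|A_j^{-1}\|\le e^{\delta-\lambda}$, $|\det A_j|\le e^{\chi+p\delta}$ and $\|A'_j\|\le e^\delta$. If $\chi=0$, then $p'=0$.
\item[(F4)] (Ledrappier--Young \cite{LY}.) Pesin's formula holds if and only if the conditional measures of $\mu$ on unstable manifolds are absolutely continuous. When $\chi>0$ this is the definition of an SRB measure. When $\chi=0$ these manifolds are points.
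\item[(F5)] (Absolute continuity; Pesin, Pugh--Shub \cite{PS}.) Let $\Sigma$ be a $C^1$ disc, and let $E\subset\Sigma$ be a set of positive measure in $\Sigma$, consisting of Lyapunov regular points at which $T\Sigma$ is complementary to the stable space. Then the union of the local stable manifolds of points of $E$, however small their size, is not $\sigma$-null.
\end{enumerate}

\section{Main results}\label{S3}

\begin{thm}\label{main}
Let Assumptions~\ref{A1}--\ref{A4} hold, and let $\mu$ be invariant and ergodic.
\begin{enumerate}
\item[(a)] If the flow is $C^2$, then
\begin{equation}\label{defect}
\limsup_{t\to\infty}\frac1{2t}\int_0^t\E|\pi_s(h_s)-\bar\pi_s(h_s)|^2ds\le\chi-\ent .
\end{equation}
If $\ent=\chi$, the filter is stable on average. If in addition $\mu$ is hyperbolic, it is almost surely stable.
\item[(b)] If the flow is $C^\infty$ and $0<\ent<\lambda$, the filter is persistently unstable.
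\item[(c)] Let the flow be $C^\infty$, $p=3$ and $\ent>0$. Then almost sure stability, stability and stability on average are each equivalent to Pesin's formula.
\end{enumerate}
\end{thm}

\begin{thm}\label{gain}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with $\mu$ not necessarily invariant.
\begin{enumerate}
\item[(a)] If $\mu\ll\nu$, the filter is almost surely stable.
\item[(b)] Suppose that Assumption~\ref{A4} holds, $\phi_\tau$ is Lipschitz on $U$, $\rho_t\le Ce^{Ct}$ and $\rho_t\to\infty$. Then the filter is stable on average for every $\mu$. If moreover $\rho_t/t\to\infty$, it is stable for every $\mu$.
\end{enumerate}
\end{thm}

Theorem~\ref{main}(c) follows from (a) and (b). Indeed, Ruelle's inequality for $\phi_1$ and $\phi_{-1}$ gives a positive and a negative exponent, and the third exponent is the zero along the flow. So $\mu$ is hyperbolic and $\chi=\lambda$. The same conclusion holds in any dimension for hyperbolic measures of positive entropy with $\chi=\lambda$.

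\subsection{From the observations to the filter}
Call a random variable a \emph{$t$-statistic} if it is a function of the increments of $Y$ on $[t,t+\tau]$. Part (i) of the next lemma is a version of \cite[Proposition 3.6]{vH} that is uniform in time.

\begin{lem}\label{est}
\emph{(i)} For every compact $\mathcal G\subset C(\overline U)$ and $\eps>0$ there is $B$ with the following property. For all $g\in\mathcal G$ and $t\ge0$, some $t$-statistic $F$ satisfies $|F|\le B$ and $|\E^xF-g(\phi_tx)|\le\eps$ for all $x\in U$.

\emph{(ii)} For every $r>0$ there are $k,c>0$ and $t$-statistics $\hat x_t$ with $P^x(|\hat x_t-\phi_tx|\ge r)\le ke^{-c\rho_t}$ for all $x\in U$ and $t\ge0$.
\end{lem}

\begin{proof}
Write $y=\phi_tx$. Given $r>0$, choose $z_1,\dots,z_k\in U$ such that $R\min_i|z-z_i|^2\le\omega(r)/2$ for all $z\in U$. Put $u(z)=\rho_t^{-1/2}(H_t(z)-H_t(z_1))$ and
\[
G_i(y)=\|u(z_i)\|^2-2\langle u(z_i),u(y)\rangle=\|u(y)-u(z_i)\|^2-\|u(y)\|^2 .
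\]
By Assumption~\ref{A2}, the vector $G(y)$ lies in a box independent of $t$ and $y$, and
\begin{equation}\label{gap}
|y-z_i|\ge r\quad\Longrightarrow\quad G_i(y)\ge\min_jG_j(y)+\omega(r)/2 .
\end{equation}

(i) By taking a finite net of $\mathcal G$, it suffices to treat one $g$. Choose $r$ so that $g$ varies by at most $\eps/4$ over distances less than $r$. By \eqref{gap}, for a large $b$ independent of $t$, the ratio $\sum_ig(z_i)e^{-bG_i(y)}/\sum_ie^{-bG_i(y)}$ is within $\eps/2$ of $g(y)$. By the Stone--Weierstrass theorem on the box, this ratio is within $\eps/4$ of a fixed finite linear combination of functions $e^{\theta\cdot G(y)}$, $\theta\in\R^k$.

Each such function equals $c_\theta\exp\langle w,H_t(y)-H_t(z_1)\rangle$, where $w=-2\rho_t^{-1/2}\sum_i\theta_iu(z_i)$. The constant $c_\theta$, the norm $\|w\|$ and the exponent are bounded uniformly in $t$ and $y$. Hence the $t$-statistic
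\[
c_\theta\exp\Big(\int_0^\tau w(s)\cdot dY_{t+s}-\langle w,H_t(z_1)\rangle-\tfrac12\|w\|^2\Big)
\]
has mean $e^{\theta\cdot G(y)}$ and uniformly bounded second moment. Form the corresponding linear combination and truncate it at $\pm B$. The truncation changes the mean by at most $C/B\le\eps/4$, if $B$ is large.

(ii) Let $\hat x_t$ be a point $z_i$ that maximizes $\int_0^\tau H_t(z_i)(s)\cdot dY_{t+s}-\frac12\|H_t(z_i)\|^2$. Let $j$ minimize $G_j(y)$, and let $|y-z_i|\ge r$. The score of $z_i$ minus that of $z_j$ is Gaussian, with variance at most $C\rho_t$ and, by \eqref{gap}, mean at most $-\rho_t\omega(r)/4$. A union bound finishes the proof.
\end{proof}

Let $D_t=\KL(P^\mu|_{\F_t}\,\|\,P^\nu|_{\F_t})$ be the relative entropy of the two observation laws. It is non-decreasing in $t$. For any random pair $(x,y)$ in $U\times U$ with marginals $\mu$ and $\eta$,
\begin{equation}\label{couple}
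D_t\le\KL(\eta\|\nu)+\frac12\,\mathbf E\int_0^t|h_s(\phi_sx)-h_s(\phi_sy)|^2ds,
\end{equation}
where $\mathbf E$ averages over the pair. To see this, let $\kappa_y$ be the conditional law of $x$ given $y$. The right side is the relative entropy, up to time $t$, of $\eta(dy)\kappa_y(dx)P^x(dY)$ with respect to $\nu(dy)\kappa_y(dx)P^y(dY)$, and the $Y$-marginals of these measures are $P^\mu$ and $P^\nu$. This is an instance of the shifted chain rule of \cite{AC}. Taking $\eta=\nu$ shows that $D_t<\infty$.

For lower bounds we use the elementary inequality
\begin{equation}\label{binary}
\KL(Q\|Q')\ge Q(E)\log\frac1{Q'(E)}-\log2,
\end{equation}
valid for every event $E$.

The next lemma transfers to the filter the merging arguments of Blackwell--Dubins \cite{BlD} and Lehrer--Smorodinsky \cite{LS}. The identity in (iii) is known; see \cite{COC,We}.

\begin{lem}\label{crit}
\emph{(i)} If $P^\mu\ll P^\nu$, the filter is almost surely stable.

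\emph{(ii)} If $D_t=o(t)$, the filter is stable on average.

\emph{(iii)} Under Assumption~\ref{A3}, $D_t=\frac12\int_0^t\E|\pi_s(h_s)-\bar\pi_s(h_s)|^2ds\le C\int_0^t\E\Delta_s\,ds$.
\end{lem}

\begin{proof}
The likelihood ratio on $\F_t$ is $L_t=\mu(Z_t)/\nu(Z_t)$. Given $\F_t$, the conditional laws of the increments on $[t,t+\tau]$ under $P^\mu$ and $P^\nu$ are at total variation distance
\[
V_t=\E[(1-L_t/L_{t+\tau})^+\mid\F_t].
\]
Apply Lemma~\ref{est}(i) to the $1$-Lipschitz functions vanishing at a fixed point. The two conditional means of $F$ are within $\eps$ of $\pi_t(g)$ and $\bar\pi_t(g)$ respectively. Therefore
\begin{equation}\label{DV}
\Delta_t\le2\eps+2BV_t .
\end{equation}

(i) Here $L_t$ converges $P^\mu$-a.s.\ to a limit in $(0,\infty)$, so $\xi_a=\sup_{s\ge a}(1-L_s/L_{s+\tau})^+\to0$ as $a\to\infty$. For $t\ge a$ we have $V_t\le\E[\xi_a\mid\F_t]$, which tends to $\xi_a$. Thus $V_t\to0$ a.s.\ along rational times. The claim follows from \eqref{DV} and the continuity of $\Delta_t$.

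(ii) Pinsker's inequality and the chain rule give $2\E V_s^2\le D_{s+\tau}-D_s$. Hence $\int_0^t\E V_s^2ds\le\tau D_{t+\tau}/2=o(t)$, and \eqref{DV} applies.

(iii) We have $\log\mu(Z_t)=\int_0^t\pi_s(h_s)\cdot dY_s-\frac12\int_0^t|\pi_s(h_s)|^2ds$, and likewise for $\nu$. Subtract and take expectations, using that $Y_t-\int_0^t\pi_s(h_s)ds$ is a $P^\mu$-Brownian motion. The inequality holds because the $h_s$ are uniformly bounded and Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gain}]
Part (a) follows from Lemma~\ref{crit}(i), since $\mu\ll\nu$ implies $P^\mu\ll P^\nu$.

For (b), we have $\E\Delta_t\le\int\E^x\bar\pi_t(|\cdot-\phi_tx|)\,\mu(dx)$. By dominated convergence it suffices to treat $\mu=\delta_x$ with $x\in U$. In \eqref{couple}, let $\eta$ be $\nu$ conditioned on the ball of radius $e^{-C't}$ around $x$. For $C'$ large, the last term is bounded, by Assumption~\ref{A2} and the Lipschitz property of $\phi_\tau$. The first term is $O(t)$. So $D_t=O(t)$.

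Consider two laws of $(Y_{[0,t+\tau]},y)$. Under $Q$, the path has law $P^x$ and $y$ is drawn from $\bar\pi^0_{t+\tau}$. Under $Q'$, the path has law $P^x$ up to time $t$, then $y$ is drawn from $\bar\pi^0_t$, and the remaining increments are drawn from $P^y$. By Bayes' rule, $y$ has the same conditional law given $Y_{[0,t+\tau]}$ in both cases, so $\KL(Q\|Q')=D_{t+\tau}-D_t$. Apply \eqref{binary} to the event $|\hat x_t-\phi_ty|\ge r$, with $\hat x_t$ from Lemma~\ref{est}(ii). For large $t$ we obtain
\[
Q(|\phi_ty-\phi_tx|\ge2r)\le ke^{-c\rho_t}+\frac{D_{t+\tau}-D_t+\log2}{c\rho_t-\log k}.
\]
Since $\int_0^t(D_{s+\tau}-D_s)ds=O(t)$, the right side tends to zero in time average. It tends to zero if $\rho_t/t\to\infty$. Finally, $\E\Delta_{t+\tau}$ is the $Q$-mean of $|\phi_{t+\tau}y-\phi_{t+\tau}x|$, and $r$ is arbitrary.
\end{proof}

\subsection{Stability under Pesin's formula}
We need a lower bound for the volume of $B_t(x,r)$. Such bounds appear in \cite{DWY}, and we include a proof for completeness.

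\begin{lem}\label{ball}
If the flow is $C^2$ and $\mu$ is ergodic, then $\limsup_t-t^{-1}\log\sigma(B_t(x,r))\le\chi$ for $\mu$-a.e.\ $x$ and all $r>0$.
\end{lem}

\begin{proof}
Use (F3) with $\delta$ small, and let $t$ be a large integer. For $0\le j\le t$, put $b_j=e^{2\delta j-4\delta t}$. The box $\{|u|,|v|\le b_j\}$ lies in the $j$-th chart, and an orbit that passes through all these boxes starts in $B_t(x,r)$.

By the usual graph transform, the image of a graph of slope at most one over $\{|u|\le b_j\}$ in the $j$-th box contains such a graph in the next box. The induced map on the $u$-coordinate has Jacobian at most $|\det A_j|(1+\delta)^p\le e^{\chi+2p\delta}$. Thus, in each horizontal slice of the first box, the points that pass through all the boxes fill a proportion at least $e^{-t(\chi+2p\delta)}$. By Fubini's theorem, $\sigma(B_t(x,r))\ge c'(x)e^{-t(\chi+6p\delta)}$. Let $\delta\to0$ along a sequence.
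\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Fix $\delta>0$. By (F1), Lemma~\ref{ball} and Assumption~\ref{A4}, there are $r<\delta$ and a set $G$ with $\mu(G)>1-\delta$ such that, for all large $t$ and all $x\in G$,
\[
\mu(B_t(x,2r))\le e^{-t(\ent-\delta)},\qquad\nu(B_t(x,r))\ge e^{-t(\chi+\delta)}.
\]
Draw $x$ from $\mu$. Draw $y$ from $\nu$ conditioned on $B_t(x,r)$ if $x\in G$, and from $\nu$ otherwise. The set $G\cap B_t(y,r)$ is contained in $B_t(x',2r)$ for each of its points $x'$. Hence the law $\eta$ of $y$ satisfies
\[
\frac{d\eta}{d\nu}(y)\le1+e^{t(\chi+\delta)}\mu(G\cap B_t(y,r))\le2e^{t(\chi-\ent+2\delta)} .
\]
By \eqref{couple}, $D_t\le\log2+t(\chi-\ent+2\delta)+Ct(\delta^2+\delta)$, with $C$ independent of $\delta$. So $\limsup D_t/t\le\chi-\ent$. Lemma~\ref{crit} now gives \eqref{defect}, and stability on average when $\ent=\chi$.

Suppose next that $\ent=\chi$ and that $\mu$ is hyperbolic. By Lemma~\ref{crit}(i), it suffices to show that $P^\mu\ll P^\nu$. Let $P^\mu(\mathcal E)>0$, and put $E=\{x\in U:P^x(\mathcal E)>0\}$, so that $\mu(E)>0$. If $y\in U$ lies on the stable manifold of $x\in U$, then $h_s(\phi_sx)-h_s(\phi_sy)$ decays exponentially. By the Cameron--Martin theorem, $P^x$ and $P^y$ are then equivalent. So $E$ contains small local stable manifolds of its regular points.

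If $\mu$ is carried by an equilibrium, then $\chi=\ent=0$, the equilibrium is a sink, and $\sigma(E)>0$. Otherwise, write $\mu(E)=\int_0^1\mu(\phi_{-s}E)ds$ and use (F4). We find an unstable manifold $\mathcal W$ such that the pairs $(s,w)\in[0,1]\times\mathcal W$ with $w$ regular and $\phi_sw\in E$ form a set of positive measure. At these pairs, $(s,w)\mapsto\phi_sw$ is an immersion, tangent to the sum of the unstable space and the flow direction. By hyperbolicity this sum is complementary to the stable space. Applying (F5) near a density point gives $\sigma(E)>0$. In both cases $\nu(E)>0$, and so $P^\nu(\mathcal E)>0$.
\end{proof}

\subsection{Instability of the filter}
To prove Theorem~\ref{main}(b), we build a test that separates $P^\mu$ from $P^\nu$ at an exponential rate. Orbits whose statistics differ from those of $\mu$ are easy to reject. Orbits with large balls $B_t(y,r)$ are too few to imitate a measure of positive entropy. The following proposition shows that all the remaining orbits have exponentially small volume.

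\begin{prop}\label{geom}
Let the flow be $C^\infty$ and let $\mu$ be ergodic with $0<\ent<\lambda$. For all $r,c>0$, there are $a\ge\tau$, $\beta,\theta>0$ and an open set $O$ with $\mu(O)>1-\beta/8$ such that the following holds. For $t=Na$ with $N$ a large integer, the set of $y\in U$ satisfying
\begin{equation}\label{two}
\#\{0\le k<N:\phi_{ka}y\notin O\}\le\beta N\qquad\text{and}\qquad\sigma(B_t(y,r))\le e^{-ct}
\end{equation}
has volume at most $e^{-\theta t}$.
\end{prop}

The proof follows curves under the flow by Yomdin's method \cite{Yo}. Lemma~\ref{cut} is a variant of Burguet's reparametrization lemma, and our straight curves are essentially his bounded curves \cite{Bu}. The principle that a curve produces almost no entropy while it is short also comes from \cite{Bu} and from Buzzi, Crovisier and Sarig \cite{BCS}.

The set $K=\phi_{-1}(\overline U)$ is a compact, forward invariant neighbourhood of $\overline U$. Choose $\kappa>0$ such that $e^{-\kappa t}|v|\le|D\phi_tv|\le e^{\kappa t}|v|$ for $t\ge0$ and all tangent vectors at points of $K$. Given an integer $l\ge3$, call a smooth curve $\gamma:J\to K$ \emph{straight} if $\gamma'$ does not vanish and
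\[
|J|^{k-1}\max_J|\gamma^{(k)}|\le\tfrac14\min_J|\gamma'|,\qquad2\le k\le l .
\]
This property is preserved by restriction and by affine reparametrization. On a straight curve, any two values of $\gamma'$ differ by at most $\frac14\min|\gamma'|$. So the speed varies by a factor of at most $5/4$, and each chord is at least $3/5$ as long as its arc.

\begin{lem}\label{cut}
For every $\delta>0$ there are integers $l,m,M$ such that, for $f=\phi_m$ and every sufficiently small $\eps$, the following holds. The domain of any straight curve $\gamma$ of length at most $\eps$ can be cut into at most $M$ intervals, on each of which $f\circ\gamma$ is straight and has length at most $\eps$. Among these image curves,
\begin{enumerate}
\item[(i)] at most $e^{\delta m}$ have length at most $\eps/2$;
\item[(ii)] at most $e^{\delta m}$ meet any given ball of radius $\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
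Parametrize $\gamma$ by $[0,1]$, let $\ell$ be its length, and put $A=e^{\kappa m}$ and $V=(f\circ\gamma)'$. Extend $f$ to a neighbourhood of $X$ by composing with the nearest point projection. By the chain rule, $V^{(l-1)}=Df\,\gamma^{(l)}+O(\ell^2)$, with a constant that depends on $f$ and $l$. So for $\eps$ small,
\[
\ell/(2A)\le|V|\le2A\ell,\qquad|V^{(l-1)}|\le A\ell .
\]
Let $b=(4A^2)^{-1/(l-1)}$ and cut $[0,1]$ into $\lceil1/b\rceil$ equal intervals. On each, a Taylor polynomial $P$ of $V$ of degree $l-2$ satisfies
\[
b^k|(V-P)^{(k)}|\le A\ell b^{l-1}=\ell/(4A)\le\tfrac12\min|V|,\qquad0\le k\le l-1.
\]
In particular, $|V|/2\le|P|\le3|V|/2$.

Unless $|P|$ is constant, cut again wherever $|P|$ is an integer power of two. As $|P|^2$ is a polynomial, this takes at most $C_l(1+\log A)$ cuts, where $C_l$ denotes constants depending only on $l$. On each resulting interval $I$, we have $\max|P|\le2\min|P|\le3\min|V|$. Markov's inequality for polynomials then gives $|I|^k\max_I|V^{(k)}|\le C_l\min_I|V|$ for $1\le k\le l-1$. Dividing $I$ into $\lceil4C_l\rceil$ equal parts makes $f\circ\gamma$ straight on each part. The total number of parts is at most
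\[
M_0=C_lA^{2/(l-1)}(1+\log A).
\]
Choose first $l$ and then $m$ so large that $9M_0\le e^{\delta m}$.

Finally, cut each image of length $\ell'>\eps$ into $\lceil\ell'/\eps\rceil$ arcs of equal length, which lies in $(\eps/2,\eps]$. This gives (i), and at most $M_0+A$ intervals in all. The intersection of a straight curve with a ball of radius $\eps$ lies in an arc of length at most $10\eps/3$, which meets at most nine of the new arcs. This gives (ii).
\end{proof}

Let $\gamma:I\to K$ be straight and of length at most $\eps$. Iterating Lemma~\ref{cut} produces nested partitions $\mathcal P_0=\{I\},\mathcal P_1,\dots$ of $I$ such that $f^j\gamma$ is straight and of length at most $\eps$ on each $J\in\mathcal P_j$. Call $J\in\mathcal P_j$ \emph{long} if this length exceeds $\eps/2$. Put
\[
\alpha=\ent/\lambda\in(0,1).
\]

\begin{lem}\label{sum}
Let $\delta,m,\eps$ be as in Lemma~\ref{cut}. There are $\beta>0$, an integer $L$ with $a=mL\ge\tau$, and an open set $O$ with $\mu(O)>1-\beta/8$, such that for every such $\gamma$ and every $N$,
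\[
\sum_J(|J|/|I|)^\alpha\le e^{10\delta aN}.
\]
The sum is over those $J\in\mathcal P_{NL}$ for which $\gamma(J)$ contains a point satisfying the first condition in \eqref{two}.
\end{lem}

\begin{proof}
Choose $\beta\in(0,1)$ with $M^\beta\le e^{\delta m}$. We claim that there is $C_1$ such that, for all large $L$, some open set $O$ with $\mu(O)>1-\beta/8$ has the following two properties.
\begin{enumerate}
\item[(O1)] For each $0\le k\le L$, there is a list of at most $C_1e^{(L-k)m(\ent+\delta)}$ strings of points such that, for every $x\in O$, the string $(f^kx,\dots,f^Lx)$ is termwise within $\eps$ of a string on the list.
\item[(O2)] For every $x\in O$ and $0\ne v\in T_xX$, there is $j_*\in\{0,\dots,L\}$ such that
\begin{align*}
|Df^jv|&<e^{2\delta a}|v|&&\text{for }0\le j<j_*,\\
|Df^jv|&<e^{2\delta a-(L-j)m\lambda}|Df^Lv|&&\text{for }j_*\le j\le L.
\end{align*}
\end{enumerate}

By (F1) for the reversed flow, there are $C_1$ and a set $G$ with $\mu(G)>1-\beta/16$ on which the backward balls of radius $\eps/4$ and duration $t$ have measure at least $C_1^{-1}e^{-t(\ent+\delta)}$, for all $t\ge0$. A maximal separated set then covers $G$ by at most $C_1e^{t(\ent+\delta)}$ backward balls of radius $\eps/2$. So (O1) holds on the open $\eps/2$-neighbourhood of $\phi_{-a}G$ in the metric $d_a$.

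For $L$ large, on a set of measure greater than $1-\beta/16$, the error in (F2) is less than $\delta a$ at all the times $0,m,\dots,a$. The maximum in (F2) is a convex function of $t$ whose slopes are Lyapunov exponents. It is therefore non-increasing up to some $t_*\in[0,\infty]$ and has slope at least $\lambda$ afterwards. This gives (O2), with $j_*=\min(L,\lceil t_*/m\rceil)$. The set of $x$ satisfying (O2) is open, because the inequalities are strict and unit spheres are compact. Intersecting the two open sets proves the claim.

We now estimate one block of $L$ steps. Fix $J_0\in\mathcal P_i$. Consider the chains $J_0\supset\dots\supset J_L$, with $J_j\in\mathcal P_{i+j}$, for which $J_L$ contains a parameter $z$ with $f^i\gamma(z)\in O$. For each chain choose such a $z$, and take $j_*$ from (O2) for $v=(f^i\gamma)'(z)$. Let $k$ be the first index, at least $\max(j_*,1)$, for which $J_k$ is long. If there is none, put $k=L$. Note that the length of $f^{i+j}\gamma$ on $J_j$ is within a factor two of $|J_j||Df^jv|$. We count the chains with a given $k$ in three stages.

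\emph{Before $k$.} Let $j$ be the last index in $[1,k-1]$ for which $J_j$ is long, or $j=0$ if there is none. If $j\ge1$, then $j<j_*$, and (O2) gives $|J_j|\ge e^{-2\delta a}|J_0|/8$. So there are at most $8Le^{2\delta a}$ choices of $(j,J_j)$. The intervals $J_{j+1},\dots,J_{k-1}$ are not long. By Lemma~\ref{cut}(i), they can be chosen in at most $e^{\delta a}$ ways.

\emph{At $k$.} There are at most $M$ choices of $J_k$.

\emph{After $k$.} By (O1) and Lemma~\ref{cut}(ii), there are at most $C_1e^{(L-k)m\ent+2\delta a}$ choices of $J_{k+1},\dots,J_L$.

If $k<L$, then $J_k$ is long and $k\ge j_*$, so (O2) gives
\[
|J_L|/|J_0|\le|J_L|/|J_k|\le8e^{2\delta a-(L-k)m\lambda}.
\]
This bound is trivial for $k=L$. Since $\alpha\lambda=\ent$, the factors that depend on $k$ cancel when we multiply the number of chains by the $\alpha$-th power of this bound. Summing over $k$ gives, for $L$ large,
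\begin{equation}\label{block}
\sum(|J_L|/|J_0|)^\alpha\le64\,C_1ML^2e^{7\delta a}\le e^{8\delta a}.
\end{equation}
Without the condition involving $O$, the same sum is at most $M^L$.

Now fix the set of those blocks, at most $\beta N$ in number, that start outside $O$. Use the bound $M^L$ on these blocks and \eqref{block} on the others. As there are at most $2^N$ such sets, the sum in the statement is at most $2^NM^{\beta LN}e^{8\delta aN}$. For $L$ large, this is at most $e^{10\delta aN}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{geom}]
Choose $\delta>0$ with $10\delta<c(1-\alpha)/(2p)$. Take $m$ from Lemma~\ref{cut}, then a small $\eps$ with $e^{\kappa m}\eps<r/p$, and then $\beta,a,O$ from Lemma~\ref{sum}. Let $t=Na$. For $J\in\mathcal P_{NL}$, the set $\gamma(J)$ has $d_t$-diameter less than $r/p$.

Cover $\overline U$ by finitely many smoothly embedded cubes $[0,1]^p\to K$. It suffices to work in one of them, which we identify with $[0,1]^p$. Let $E_0$ be the set of its points that lie in $U$ and satisfy \eqref{two}. We pass from lines to volume by a pruning argument of a kind common in combinatorics. Put $\zeta=e^{-ct/(2p)}$. For $i=1,\dots,p$, let $E_i$ be the Borel set of those $y\in E_{i-1}$ for which
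\[
\{y'\in E_{i-1}\cap(y+\R e_i):d_t(y,y')<r/p\}
\]
has length at least $\zeta$.

Let $y\in E_i$. By induction and Fubini's theorem, the points of $E_0\cap B_t(y,ir/p)$ that share the last $p-i$ coordinates of $y$ have $i$-dimensional measure at least $\zeta^i$. A point of $E_p$ would thus satisfy $\sigma(B_t(y,r))\ge C^{-1}e^{-ct/2}$, which contradicts \eqref{two} for large $t$. So $E_p$ is empty.

Each coordinate segment of the cube splits into a bounded number of straight curves of length at most $\eps$. Take a segment in direction $e_i$, and an interval $J$ of level $NL$ that meets $E_{i-1}\setminus E_i$. This interval is counted in Lemma~\ref{sum}, and
\[
|J\cap E_{i-1}|\le\min(\zeta,|J|)\le\zeta^{1-\alpha}|J|^\alpha.
\]
Sum over $J$ and integrate over the segments. The volume of $E_{i-1}\setminus E_i$ is then at most $C\zeta^{1-\alpha}e^{10\delta t}$, which decays exponentially by the choice of $\delta$. Summing over $i$ finishes the proof.
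\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $k_t=\lfloor t/\tau\rfloor$ and $\bar d_t(x,z)=k_t^{-1}\sum_{0\le k<k_t}|\phi_{k\tau}x-\phi_{k\tau}z|$.

\emph{Step 1: one orbit tracks little of $\mu$.} We find $r>0$ and a set $G$ with $\mu(G)\ge9/10$ such that, for large $t$,
\begin{equation}\label{katok}
\mu\{x\in G:\bar d_t(x,z)\le6r\}\le e^{-t\ent/3}\qquad\text{for all }z\in U.
\end{equation}
The argument is Katok's \cite{Ka}. By (F1), choose $r_1$ and $G$ such that $\mu(B_t(x,r_1))\le e^{-t\ent/2}$ for all large $t$ and all $x\in G$. Choose $r_2$ such that $|x-y|\le2r_2$ implies $d_{2\tau}(x,y)<r_1$ on $U$, and cover $U$ by finitely many balls of radius $r_2$.

If $\bar d_t(x,z)\le6r$, then $|\phi_{k\tau}x-\phi_{k\tau}z|>r_2$ for at most $6rk_t/r_2$ indices $k$. Record these indices and, for each, a ball containing $\phi_{k\tau}x$. For $r$ small, there are at most $e^{t\ent/6}$ possible records. Two points with the same record are at $d_t$-distance less than $r_1$. This proves \eqref{katok}.

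\emph{Step 2: rejecting orbits with large balls.} Apply Lemma~\ref{est}(i) with accuracy $r$ to the functions $|\cdot-w|$, $w\in\overline U$. For $z\in U$, let $T_z$ be the average over $k<k_t$ of the $k\tau$-statistics that estimate $|\cdot-\phi_{k\tau}z|$. These statistics are bounded, and independent under $P^x$. By Hoeffding's inequality, there is $c_1>0$ with
\begin{equation}\label{hoeff}
P^x(|T_z-\bar d_t(x,z)|>2r)\le2e^{-c_1t},\qquad x,z\in U,\ t\ge\tau.
\end{equation}
Fix $0<c<\min(c_1,\ent/3)$. Let $S_t=\{y\in U:\sigma(B_t(y,r))>e^{-ct}\}$, and let $\mathcal Z_t$ be a maximal subset of $S_t$ whose points are at mutual $d_t$-distance at least $2r$. Then $\#\mathcal Z_t\le\sigma(U)e^{ct}$. Define
\[
\mathcal E_1=\{T_z>4r\text{ for all }z\in\mathcal Z_t\}.
\]
By \eqref{katok}, \eqref{hoeff} and a union bound, $P^\mu(\mathcal E_1)\ge9/10-o(1)$. On the other hand, every $y\in S_t$ has $\bar d_t(y,z)<2r$ for some $z\in\mathcal Z_t$. So $P^y(\mathcal E_1)\le2e^{-c_1t}$ for $y\in S_t$.

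\emph{Step 3: rejecting orbits with the wrong statistics.} Take $a,\beta,\theta,O$ from Proposition~\ref{geom} for these $r$ and $c$, and let $t=Na$. Choose a continuous $g$ with $1_{O^c}\le g\le1$ and $\mu(g)<\beta/8$. Put $\bar g=N^{-1}\sum_{k<N}g\circ\phi_{ka}$, and let $T$ be the average over $k<N$ of $ka$-statistics that estimate $g$ with accuracy $\beta/8$. As in Step 2, there is $c_2>0$ such that $P^x(|T-\bar g(x)|>\beta/4)\le2e^{-c_2t}$ for all $x\in U$.

Define $\mathcal E_2=\{T\le3\beta/4\}$. By invariance and Markov's inequality, $\mu(\bar g>\beta/2)\le1/4$, so $P^\mu(\mathcal E_2)\ge3/4-o(1)$. If $y$ violates the first condition in \eqref{two}, then $\bar g(y)>\beta$, and so $P^y(\mathcal E_2)\le2e^{-c_2t}$.

\emph{Step 4: conclusion.} The event $\mathcal E=\mathcal E_1\cap\mathcal E_2$ belongs to $\F_t$. The points $y\in U$ not handled in Steps 2 and 3 satisfy \eqref{two}, and $\nu$ has a bounded density. So for large $N$,
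\[
P^\mu(\mathcal E)\ge\tfrac12,\qquad P^\nu(\mathcal E)\le2e^{-c_1t}+2e^{-c_2t}+Ce^{-\theta t}.
\]
By \eqref{binary} and the monotonicity of $D_t$, we get $\liminf_{t\to\infty}D_t/t>0$. Lemma~\ref{crit}(iii) shows that the filter is persistently unstable.
\end{proof}

\subsection{Comparison with the results in \cite{RA}}
The hypotheses of \cite[Theorem 3.8]{RA} imply those of Theorem~\ref{gain}(a), and our conclusion implies theirs. Among the hypotheses that we drop is their Assumption 2.4. It asks that, for almost every pair with $|x-y|\ge b$, the $\rho_{i\tau}$-weighted average of $|\phi_{i\tau}x-\phi_{i\tau}y|^2$ over $0\le i\le N$ be bounded below by a positive constant depending only on $b$.

By continuity, such a bound extends to all pairs with $|x-y|>b$. It therefore excludes distinct points of $U$ whose orbits converge to each other. For a $C^2$ flow, such points exist whenever $U$ carries an ergodic measure of positive entropy, since that measure has non-trivial stable manifolds. The chaotic systems of Theorem~\ref{main} thus fall outside that assumption. We neither use nor claim the concentration of the smoother \cite[Theorem 3.1]{RA}, on which the proof in \cite{RA} is based.

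\section{Discrete time nonlinear filter}\label{S4}
\subsection{Setup}
Let $\phi_k=T^k$ for a homeomorphism $T$ of $X$, and let $Y_k-Y_{k-1}=h_k(T^kx_0)+\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors, independent of $x_0$. Assumptions~\ref{A1}--\ref{A4} and the notions of stability are read with integer times and sums, with $H_k(x)=(h_{k+i}(T^ix))_{1\le i\le\tau}$. A measure is now called hyperbolic if it has no zero exponent.

\subsection{Stability of the filter}
\begin{thm}\label{disc}
Theorem~\ref{gain} holds in this setting. So does Theorem~\ref{main}, with $T$ a $C^2$ diffeomorphism in (a), a $C^\infty$ diffeomorphism in (b) and (c), and $p=2$ in (c).
\end{thm}

\begin{proof}
Three points differ from the continuous time proof.

First, we replace Lemma~\ref{crit}(iii). The increment $D_{k+1}-D_k$ is the mean relative entropy between two Gaussian mixtures, with mixing measures $\pi_k$ and $\bar\pi_k$. Coupling these optimally and using the convexity of relative entropy gives $D_{k+1}-D_k\le C\E\Delta_k$. This is all that the stability and instability statements use from that part of the lemma. The identity in it is special to continuous time, and \eqref{defect} is to be read as $\limsup D_k/k\le\chi-\ent$, which is the form in which it was proved.

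Second, in the proof of (a), the disc to which (F5) is applied is a piece of the unstable manifold itself.

Third, in (c), Ruelle's inequality for $T$ and $T^{-1}$ gives one positive and one negative exponent, so $\mu$ is hyperbolic and $\chi=\lambda$.

The remaining arguments use only the maps $\phi_j$ with $j$ an integer, and Gaussian shifts. They are unchanged.
\end{proof}

\section{Examples and Discussions}\label{S5}
\subsection{Examples with compact state space}
Here $U=X$, and $\nu$ is normalized volume. The examples show that three restrictions in Theorem~\ref{main} cannot simply be removed.

\medskip\noindent\textbf{Positive entropy is needed in (b).}
On $(\R/2\pi\mathbb Z)^2$, take the Hamiltonian flow of $\mathcal H=\cos\theta_1+2\cos\theta_2$, with any observation function satisfying Assumptions~\ref{A2} and~\ref{A3}. Let $\mu=\delta_z$, where $z=(\pi,0)$ is a saddle, so that $\ent=0<\lambda=\chi=\sqrt2$.

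The level set $\{\mathcal H=1\}$ consists of $z$ and two homoclinic orbits, so $\delta_z$ is its only invariant probability measure. Given $\eps>0$, there is thus $b>0$ such that $|\cdot-z|^2$ has mean less than $\eps$ under every invariant probability measure on $\{1\le\mathcal H\le1+b\}$. Long time averages of $|\cdot-z|^2$ are then at most $\eps$, uniformly on this set. Taking $\eta$ in \eqref{couple} to be normalized volume on the set gives $\limsup D_t/t\le C\eps$. So the filter is stable on average, although Pesin's formula fails.

\medskip\noindent\textbf{One cannot replace $\lambda$ by $\chi$ in (b).}
Take the product of the previous flow with the geodesic flow of a closed surface of curvature $-1$, again under Assumptions~\ref{A2} and~\ref{A3}. Let $\mu$ be the product of $\delta_z$ and the Liouville measure. Then $\ent=\lambda=1$ and $\chi=1+\sqrt2$. Use the same coupling in the first factor and the diagonal coupling in the second. Once more $D_t=o(t)$, so the filter is stable on average. In particular, (c) is false for $p=5$.

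\medskip\noindent\textbf{Without hyperbolicity, the time average is needed in (a).}
On $(\R/2\pi\mathbb Z)^2$, consider
\[
\dot\theta=1-\cos\theta+a(y),\qquad\dot y=0 .
\]
Let $t_k=\exp(2^k)$ and $I_k=[2^{-k},\frac32 2^{-k}]$. Choose a smooth $a\ge0$ with $a(0)=0$ such that, on $I_k$, the period $2\pi/\sqrt{a(2+a)}$ equals $t_k$. This is possible because the required values decay faster than any power of $2^{-k}$. Let $h=(\cos\theta-1,\sin\theta,\psi(y))$, where $\psi$ is a smooth injective map of the circle into $\R^2$ with $|\psi(y)|=e^{-1/|y|}$ near $0$. Let $\mu=\delta_{(0,0)}$. Then $\ent=\chi=0$, the assumptions hold, and $Y=W$.

Points of $E_k=[\pi/2,3\pi/2]\times I_k$ have period $t_k$ and satisfy $\int_0^{t_k}|h\circ\phi_s|^2ds\le4\pi+1$. By Jensen's inequality, $\E\log\nu(1_{E_k}Z_{t_k})\ge\log2^{-k}-C$.

For the denominator, use Jensen's inequality to integrate out the first two components of $W$. For the remaining components $W'$, use $\psi\cdot W'_t\le t|\psi|^2/4+|W'_t|^2/t$. This gives
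\[
\E\log\nu(Z_{t_k})\le2+\log\nu(e^{-t_k|\psi|^2/4})\le\log2^{-k}+C,
\]
because $t_k|\psi(y)|^2\ge\exp(2^{k-1})$ when $|y|\ge2^{2-k}$ and $k$ is large. Hence $\E\log\bar\pi_{t_k}(E_k)\ge-C$, and $\E\bar\pi_{t_k}(E_k)$ stays bounded away from zero. The filter is stable on average, but it is not stable.

\subsection{Examples with non-compact state space}
The Lorenz 63 model,
\[
\dot x^1=a(x^2-x^1),\qquad\dot x^2=x^1(b-x^3)-x^2,\qquad\dot x^3=x^1x^2-cx^3,
\]
has a trapping ellipsoid $U$ for all $a,b,c>0$. Let $h$ be any non-zero multiple of $x$, or of $(x^1,x^3)$. In the second case, observability follows from $x^2=x^1+\dot x^1/a$. Let $\nu$ be a Gaussian density conditioned on $U$.

By Theorem~\ref{main}(c), at every parameter value and every noise level, an ergodic measure of positive entropy has a stable filter exactly when it is SRB. At the classical parameters, an SRB measure exists by Tucker's theorem \cite{Tu}, and its filter is almost surely stable. For an ergodic measure of positive entropy on a horseshoe, the filter is persistently unstable, however small the noise. Theorem~\ref{disc} gives the same classification for every H\'enon diffeomorphism with a trapping region.

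The Lorenz 96 model has a trapping ball in every dimension and for every forcing. For bi-Lipschitz $h$ and $\mu\ll\nu$ carried by this ball, Theorem~\ref{gain}(a) applies, with no hypothesis left to be checked numerically.

\section{Conclusions}\label{S6}
For an observable system with a trapping region, observed at a fixed noise level, the stability of the filter started from a regular prior depends on the invariant measure that the signal follows. For three-dimensional $C^\infty$ flows and $C^\infty$ surface diffeomorphisms, we have shown that the stable ergodic measures of positive entropy are exactly the SRB measures. When the observation strength grows as in \cite{RA}, this distinction disappears in time average.

Two questions remain. With several positive exponents, Pesin's formula is sufficient but not necessary for stability on average, and we do not have a geometric characterization. We also obtain no rate of convergence in the stable case.

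\end{document}
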